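\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ave{\langle}{\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert_\infty}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\allowdisplaybreaks

\begin{document}
\title{Removal and fourth-order damping of uncertainty \\ in kinetic traffic models by bounded driver-assist controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
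\maketitle

\begin{abstract}
In this paper, we study how far bounded driver-assist controls can reduce the scattering of the fundamental diagram in the space-homogeneous kinetic traffic model of Tosin and Zanella. For admissible uncertain interactions bounded by $M$, these authors proved that, in the quasi-invariant limit, the asymptotic variance of the mean speed is $O((p^\ast)^{-2})$, where $p^\ast$ is the effective penetration rate. We show that, if each vehicle may store one real number, a control with the same amplitude bound and no knowledge of the uncertain parameter makes this variance exactly zero whenever $p^\ast>M$. The threshold $M$ cannot be lowered. For long-time averages of the mean speed, the variance vanishes already at a fixed small interaction strength. Without memory, we obtain the rate $O((p^\ast)^{-4})$. For the Fokker-Planck equilibria, this rate is optimal in the worst case among the binary feedbacks that respect the amplitude and speed bounds and keep the mean speed near the recommended one. We assume a recommended speed strictly between the extreme speeds, bounded noise, and a Lipschitz diffusivity that vanishes exactly at the extreme speeds.
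\end{abstract}

\section{Introduction}
Driver-assist devices make it possible to act on road traffic from within the stream, through small corrections of the speed of single vehicles. Field experiments show that a few such vehicles can alter the flow as a whole~\cite{stern}. Their designer, however, knows little about the surrounding drivers. It is therefore natural to ask how predictable the flow can be made by devices which have limited authority and do not know the rules followed by the traffic.

Kinetic theory is well suited to this question, because it links vehicle-wise controls to aggregate quantities~\cite{TZ19,CPT,DTZ}. Tosin and Zanella~\cite{TZ} considered binary interactions depending on a random parameter $z$, and measured the scattering of the fundamental diagram by the $z$-variance $\varsigma_\infty^2$ of the asymptotic mean speed. In their model, a linear feedback with gain $1/\kappa$ pulls the speed towards a recommended value $v_d$ in a random fraction $p$ of the interactions. Their main result~\cite[Theorem 3.1]{TZ} states that, for every admissible interaction function bounded by a constant $M$, in the quasi-invariant limit
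\begin{equation}
	\varsigma_\infty^2\leq\frac{M^2}{(p^\ast)^2}, \qquad p^\ast:=\frac{p}{\kappa}.
	\label{eq:TZ}
\end{equation}
Related damping estimates were later proved for tumour growth~\cite{Med} and for social contacts in epidemics~\cite{FMZ}. They too make the variance small by sending the penalisation $\kappa$ to zero. A saturated feedback appears in~\cite{Med}, where it is studied numerically, and robust linear-quadratic feedbacks for uncertain multi-agent systems are developed in~\cite{AHS}. We are not aware of an improvement of~\eqref{eq:TZ} for general bounded interactions, nor of a lower bound valid for a whole class of controls.

In this work, we keep the traffic model, the class of interactions and the amplitude bound $1/\kappa$ of~\cite{TZ}, and we look for the best control. Throughout, the noise is bounded and $0<v_d<1$. The controls that we construct depend neither on $z$, nor on its law, nor on the form of the interaction function.

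Our main result, Theorem~\ref{theo:filter}, is that one real number of on-board memory suffices to \textit{remove} the scattering. We let each vehicle adapt the set point of the linear feedback to a running average of the speeds of its leaders. This improves~\eqref{eq:TZ} for every $p^\ast$ and gives $\varsigma_\infty=0$ as soon as $p^\ast\geq M/\min\{v_d,\,1-v_d\}$. All the further general results assume that the diffusivity is Lipschitz continuous and vanishes exactly at the extreme speeds. Under this assumption, a relay version of the control gives $\varsigma_\infty=0$ for all $p^\ast>M$, whereas for $p^\ast<M$ no control of amplitude $1/\kappa$ can guarantee any damping (Proposition~\ref{prop:threshold}). Above the same thresholds, a second protocol, which only reads the speed of the vehicle itself, removes the scattering of the long-time average of the mean speed without passing to the quasi-invariant limit (Theorem~\ref{theo:odometer}).

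We then determine what can be done without memory. A relay feedback improves~\eqref{eq:TZ} to $\varsigma_\infty^2=O((p^\ast)^{-4})$ (Theorem~\ref{theo:relay}). Conversely, for the Fokker-Planck equilibria and in the worst case over the interactions, no memoryless binary feedback of the same amplitude achieves a better order, provided it does not point outwards at the extreme speeds and keeps the mean speed near $v_d$ (Theorem~\ref{theo:lower}). As $p^\ast\to\infty$, the two bounds on $\varsigma_\infty$ differ by a factor $8$.

As to the methods, the ideas behind our controls are classical. The first protocol is a decentralised form of sliding mode control~\cite{utkin}. The second is an integral action~\cite{FW}, whose ability to fix the mean of a noisy population is known from~\cite{BGK}, and we analyse it with the exponential drift method of~\cite{hajek}. The optimality of relay feedbacks for steering a diffusion with bounded drift goes back to~\cite{IW,BSW}, and our lower bound exploits a fluctuation-response relation~\cite{kubo}. What is new are the estimates for the nonlinear kinetic model with arbitrary bounded interactions, the sharp threshold and the sharp exponent. The upper bounds are proved for the solutions of the Boltzmann-type equation, without assuming that they converge in the quasi-invariant limit or for large times.

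The plan of the paper is the following. Section~\ref{sect:model} describes the model and the controls. Section~\ref{sect:memory} deals with the controls with memory and Section~\ref{sect:nomemory} with those without. Section~\ref{sect:example} applies the results to the interaction rule of~\cite{TZ}, for which we also treat a permanently equipped fleet. Section~\ref{sect:conclusions} lists some questions left open.

\section{Scattering of the fundamental diagram under bounded controls}
\label{sect:model}
\subsection{Microscopic interactions with uncertainty}
We fix the traffic density $\rho$ and omit it from the notation. In the quasi-invariant scaling of~\cite{TZ}, a vehicle with speed $v\in[0,\,1]$ meets leaders at rate $1/\epsilon$. If the leader has speed $v_\ast$, the outcome is
\begin{equation}
	v'=v+\epsilon\bigl(I(v,\,v_\ast;\,z)+\Theta u\bigr)+\sqrt{\lambda\epsilon}\,D_\epsilon(v)Y, \qquad v_\ast'=v_\ast.
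	\label{eq:binary}
\end{equation}
Here $0<\epsilon\leq 1$, $\lambda>0$, $u$ is the control and $z$ is the uncertain parameter, whose law is arbitrary. The noise $Y$ and the Bernoulli variable $\Theta$, with mean $p\in(0,\,1]$, are independent and are drawn anew in each interaction, as in~\cite{TZ}. We denote by $\ave{\cdot}$ the average in $Y$. The following assumptions will be used.
\begin{enumerate}[label=(A\arabic*)]
\item $I$ is a Borel function with $\abs{I}\leq M$, where $M>0$. For small $\epsilon$, the uncontrolled interactions are admissible: $u=0$ implies $v'\in[0,\,1]$.
\item $Y$ is bounded, $\ave{Y}=0$ and $\ave{Y^2}=1$. The functions $D_\epsilon\geq 0$ are Borel and uniformly bounded.
\item $D_\epsilon\to D$ uniformly as $\epsilon\to 0^+$. The diffusivity $a:=\frac{\lambda}{2}D^2$ is $L$-Lipschitz, positive in $(0,\,1)$ and zero at $v=0,\,1$. The noise alone is admissible: $v+\sqrt{\lambda\epsilon}D_\epsilon(v)Y\in[0,\,1]$.
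\end{enumerate}
Assumptions (A1) and (A2) correspond to the setting of~\eqref{eq:TZ} and are always in force. We invoke (A3) explicitly when it is needed. It covers the choice $D(v)=\sqrt{v(1-v)}$ of~\cite{TZ}, for instance with
\begin{equation}
	D_\epsilon(v)=\min\left\{D(v),\ \frac{\min\{v,\,1-v\}}{2\sqrt{\lambda\epsilon}\norm{Y}}\right\}.
	\label{eq:Deps}
\end{equation}

\subsection{Controls and physical admissibility}
In this scaling, both controls of~\cite{TZ} read $u=(v_d-v)/\kappa+O(\epsilon)$. Their amplitude lies between $1/(2\kappa)$ and $1/\kappa$, depending on $v_d$. Accordingly, we consider controls with
$$ \abs{u}\leq\frac{1}{\kappa}. $$
Then $\abs{I+pu}\leq K:=M+p^\ast$ and
$$ \abs{v'-v}\leq\ell:=\epsilon\left(M+\frac{1}{\kappa}\right)+\sqrt{\lambda\epsilon}\norm{D_\epsilon}\norm{Y}=O(\sqrt{\epsilon}). $$
We set $\underline{v}:=\min\{v_d,\,1-v_d\}>0$ and take $\epsilon$ so small that $\ell<\underline{v}$.

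Each vehicle carries a register $w\in\R$, equal to zero at $t=0$, and applies the control
\begin{equation}
	u=\frac{1}{\kappa}G\bigl(r(w)-v\bigr), \qquad
	r(w):=\begin{cases} 1-\ell & \text{if } w<0 \\ v_d & \text{if } w=0 \\ \ell & \text{if } w>0. \end{cases}
	\label{eq:u}
\end{equation}
The function $G$ is either the identity (\textit{linear law}) or the sign function (\textit{relay law}). The register is updated by one of the rules
\begin{align}
	w' &= w && \text{(no memory)}, \label{eq:none} \\
	w' &= w+\epsilon^{2/3}\Theta(v_\ast-v_d-w) && \text{(filter)}, \label{eq:filter} \\
	w' &= w+\epsilon\Theta(v-v_d) && \text{(odometer)}. \label{eq:odometer}
\end{align}
Thus it is read and written only when the device is active. The linear law with~\eqref{eq:none} is, up to $O(\epsilon)$, the control of~\cite{TZ}.

All these interactions are admissible. Indeed, if $v\leq r(w)$ then $u\geq 0$, so that $v'\geq 0$ by (A1), while $v'\leq r(w)+\ell\leq 1$. The case $v\geq r(w)$ is symmetric.

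\subsection{Boltzmann-type description}
The law $f=f_\epsilon(t;\,z)$ of $(v,\,w)$ solves
\begin{equation}
	\frac{d}{dt}\int\phi\,df=\iint\cA\phi\,df\,df_\ast, \qquad
	\cA\phi:=\frac{1}{\epsilon}\E_\Theta\ave{\phi(v',\,w')-\phi(v,\,w)},
	\label{eq:Boltz}
\end{equation}
for all bounded Borel $\phi$, where $df_\ast$ denotes integration in the state of the leader. The initial speed distribution is arbitrary and may depend on $z$. Since the interaction rate is constant, the Wild sum provides a unique global solution in the probability measures, cf.~\cite{PT}. The number of interactions of a vehicle up to time $t$ is Poisson distributed and the increments of $w$ are bounded. Hence~\eqref{eq:Boltz} extends to functions $\phi$ with exponential growth in $w$.

We write $V=V_\epsilon(t;\,z):=\int v\,df$ for the mean speed and define
\begin{equation}
	\varsigma_\infty^2:=\limsup_{(\epsilon,\,t)\to(0^+,\,+\infty)}\Var_z\bigl(V_\epsilon(t;\,z)\bigr).
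	\label{eq:varsigma}
\end{equation}
This joint upper limit dominates the quantity in~\eqref{eq:TZ}, where $\epsilon\to 0^+$ is taken first. The scattering band of the fundamental diagram has half-width $\rho\varsigma_\infty$. We will use repeatedly that a random variable confined to an interval of length $d$ has standard deviation at most $d/2$.

For $\varphi(v)=v$ we have $\cA\varphi=I+pu$, hence $\abs{\dot{V}}\leq K$. Under (A3), Taylor's formula and $\abs{v'-v}\leq\ell$ give, for every $\varphi\in C^2([0,\,1])$,
\begin{equation}
	\cA\varphi=(I+pu)\varphi'+a\varphi''+o(1) \qquad (\epsilon\to 0^+).
	\label{eq:Taylor}
\end{equation}
Here and below, the constants and the terms $o(1)$ may depend on $M$, $p$, $\kappa$, $v_d$, on the noise and on the test function. They are uniform in the states, in $t$, in $z$, in the initial datum and in the functions $I$ admissible at the given $\epsilon$. Finally, our assumptions and controls are invariant under the reflection $v\mapsto 1-v$, $v_d\mapsto 1-v_d$, $w\mapsto-w$. It is therefore enough to prove one side of each two-sided estimate.

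\section{Uncertainty removal by controls with memory}
\label{sect:memory}
\subsection{A steering inequality}
We treat the two laws together, by means of constants $k$ and $\theta$ defined as follows:
\begin{enumerate}
\item[(L)] linear law: $k:=p^\ast$ and $\theta:=M/p^\ast$;
\item[(R)] relay law, assuming (A3) and $p^\ast>M$: $k:=p^\ast-M$ and $\theta:=0$.
\end{enumerate}
Since a vehicle at top speed cannot be accelerated, the relay law requires a test function which is flat near $v=1$.

\begin{lemma}
\label{lem:flat}
Assume (A3) and let $\delta\in(0,\,1)$. There is $\varphi\in C^2([0,\,1])$ such that $\varphi'$ vanishes near $v=1$ and
$$ (v-\delta)_+\leq\varphi(v)\leq v, \qquad (1-\delta-v)_+\leq\varphi'(v)\leq 1, \qquad a\abs{\varphi''}\leq\delta. $$
\end{lemma}
\begin{proof}
As $a(v)\leq L(1-v)$, the function $1/a$ is not integrable at $v=1$. Hence there is a continuous $\psi$, compactly supported in $(1-\delta,\,1)$, with $0\leq\psi\leq\delta/a$ and $\int\psi=1$. Take $\varphi(0)=0$ and $\varphi'(v)=\int_v^1\psi$. Then $0\leq\varphi'\leq 1$ and $\varphi(v)=v$ on $[0,\,1-\delta]$, which gives all the claims.
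\end{proof}

\begin{lemma}
\label{lem:steer}
Consider case (L) or (R) and let $\delta\in(0,\,1)$. There is $\varphi\in C^2([0,\,1])$ with $(v-\delta)_+\leq\varphi\leq v$ and $0\leq\varphi'\leq 1$ such that, for small $\epsilon$, we have $\abs{\cA\varphi}\leq K+1$ and
\begin{equation}
	\cA\varphi\geq k(1-\theta-v)-\delta \qquad \text{whenever } w<0.
	\label{eq:steer}
\end{equation}
\end{lemma}
\begin{proof}
In case (L), take $\varphi(v)=v$. For $w<0$ we get $\cA\varphi\geq-M+p^\ast(1-\ell-v)$, and $p^\ast\ell\leq\delta$ for small $\epsilon$.

In case (R), take $\varphi$ from Lemma~\ref{lem:flat} with $\delta':=\delta/(k+2)$ in place of $\delta$. For small $\epsilon$, the support of $\varphi'$ is contained in $[0,\,1-\ell)$, so that $pu\varphi'=p^\ast\varphi'$ when $w<0$. Then~\eqref{eq:Taylor} yields
$$ \cA\varphi\geq k\varphi'-\delta'-o(1)\geq k(1-v)-(k+1)\delta'-o(1), $$
which is~\eqref{eq:steer}. For every $w$, it also yields $\abs{\cA\varphi}\leq K+\delta'+o(1)$.
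\end{proof}

\subsection{Pointwise-in-time removal}
The filter~\eqref{eq:filter} averages over many interactions, but over a short time. Each vehicle thereby obtains an accurate private estimate of $V-v_d$, and this leads to our main result.

\begin{theorem}
\label{theo:filter}
Consider the control~\eqref{eq:u} with the filter~\eqref{eq:filter}, in case (L) or (R). Then, as $\epsilon\to 0^+$ and uniformly in $t\geq 0$ and $z$,
\begin{equation}
	\min\{v_d,\,1-\theta-e^{-kt}\}-o(1)\leq V_\epsilon(t;\,z)\leq\max\{v_d,\,\theta+e^{-kt}\}+o(1).
	\label{eq:sandwich}
\end{equation}
In particular:
\begin{enumerate}[label=(\roman*)]
\item for the linear law and every $p^\ast>0$,
$$ \varsigma_\infty\leq\frac{1}{2}\left(\frac{M}{p^\ast}-v_d\right)_++\frac{1}{2}\left(\frac{M}{p^\ast}-(1-v_d)\right)_+<\frac{M}{p^\ast}, $$
so that $\varsigma_\infty=0$ whenever $p^\ast\geq M/\underline{v}$;
\item for the relay law, under (A3), $\varsigma_\infty=0$ whenever $p^\ast>M$.
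\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Step 1: accuracy of the filter.} Let $\alpha:=\epsilon^{2/3}$ and $\hat{w}:=w+v_d$. When $\Theta=1$,
$$ \hat{w}'-V=(1-\alpha)(\hat{w}-V)+\alpha(v_\ast-V), $$
and in particular $\hat{w}$ stays in $[0,\,1]$. Set $Q(t):=\int(\hat{w}-V)^2\,df\leq 1$ and $\omega:=p\alpha/\epsilon=p\epsilon^{-1/3}$. Since $\int(v_\ast-V)\,df_\ast=0$, equation~\eqref{eq:Boltz} gives
\begin{align*}
	\dot{Q} &= \frac{p}{\epsilon}\left[\bigl((1-\alpha)^2-1\bigr)Q+\alpha^2\int(v-V)^2\,df\right]-2\dot{V}\int(\hat{w}-V)\,df \\
	&\leq-\omega Q+\frac{\omega\alpha}{4}+2K\sqrt{Q}
	\leq-\frac{\omega}{2}Q+\frac{\omega\alpha}{4}+\frac{2K^2}{\omega}.
\end{align*}
Therefore $Q\leq e^{-\omega t/2}+\alpha/2+4K^2/\omega^2$, which is at most $C\epsilon^{2/3}$ for $t\geq t_\epsilon:=\epsilon^{1/4}$. By Chebyshev's inequality, for every $\delta>0$,
\begin{equation}
	t\geq t_\epsilon \text{ and } V(t)\leq v_d-\delta \quad\Longrightarrow\quad f(t)\bigl(\{w\geq 0\}\bigr)\leq\frac{C\epsilon^{2/3}}{\delta^2}.
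	\label{eq:wrong}
\end{equation}

\textit{Step 2: trend of the mean speed.} Fix $\delta\in(0,\,1)$, take $\varphi$ from Lemma~\ref{lem:steer} and let $\Phi(t):=\int\varphi\,df$. Then $\Phi\geq 0$ and $V-\delta\leq\Phi\leq V$. Suppose that $t\geq t_\epsilon$ and $\Phi(t)<v_d-2\delta$. By~\eqref{eq:steer} and~\eqref{eq:wrong}, for small $\epsilon$,
$$ \dot{\Phi}\geq k(1-\theta-V)-\delta-(k+K+1)\frac{C\epsilon^{2/3}}{\delta^2}\geq k(1-\theta-\Phi)-(k+2)\delta. $$
The increasing function
$$ y(t):=1-\theta-\left(1+\frac{2}{k}\right)\delta-e^{-k(t-t_\epsilon)} $$
solves $\dot{y}=k(1-\theta-y)-(k+2)\delta$ and is negative for $t\leq t_\epsilon$. Let $c(t):=\min\{v_d-2\delta,\,y(t)\}$. Then $c\leq\Phi$ on $[0,\,t_\epsilon]$. At later times, wherever $\Phi<c$ we have $\dot{\Phi}\geq\dot{y}\geq\dot{c}$ almost everywhere, so $c-\Phi$ cannot become positive. Hence $V\geq\Phi\geq c$ for all $t\geq 0$.

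Since $0\leq e^{-k(t-t_\epsilon)}-e^{-kt}\leq e^{kt_\epsilon}-1\to 0$ and $\delta$ is arbitrary, the lower bound in~\eqref{eq:sandwich} follows. The upper bound follows by reflection. For $t\to+\infty$, the limiting interval has length $(\theta-v_d)_++(\theta-1+v_d)_+$, which gives (i) and (ii).
\end{proof}

If $\theta<\underline{v}$, then~\eqref{eq:sandwich} shows that the scattering disappears in finite time: $V_\epsilon\to v_d$ uniformly in $z$ and in $t\geq k^{-1}\log\bigl(1/(\underline{v}-\theta)\bigr)$. Notice also that (i) uses the same feedback and the same finite gain as~\cite{TZ}. Only the set point has changed.

\subsection{Removal on time average, without the quasi-invariant limit}
With rule~\eqref{eq:odometer}, the register measures the lead of a vehicle over an ideal one cruising at speed $v_d$. Keeping this lead bounded makes the regulation exact at fixed $\epsilon$, in the sense of time averages.

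\begin{theorem}
\label{theo:odometer}
Consider the control~\eqref{eq:u} with the odometer~\eqref{eq:odometer}, either in case (L) with $p^\ast>M/\underline{v}$ or in case (R). There is a constant $C$ such that, for all sufficiently small $\epsilon$, all $z$ and all $T>0$,
$$ \abs*{\frac{1}{T}\int_0^TV_\epsilon(t;\,z)\,dt-v_d}\leq\frac{C}{T}. $$
Hence the $z$-variance of this time average is at most $C^2/T^2$. If $V_\epsilon(t;\,z)$ has a limit as $t\to+\infty$, the limit is exactly $v_d$.
\end{theorem}
\begin{proof}
Taking $\phi=w$ in~\eqref{eq:Boltz}, we find
$$ \int w\,df(T)=p\int_0^T(V-v_d)\,dt. $$
By reflection, it suffices to bound the left-hand side from below.

In both cases $\theta<\underline{v}$, so we may choose $\delta\in(0,\,1)$ with $2\delta\leq k(1-\theta-v_d)$. Take $\varphi$ from Lemma~\ref{lem:steer} and set $s:=-kw/p-\varphi(v)$. Then $\cA s=-k(v-v_d)-\cA\varphi$. Thus $\abs{\cA s}\leq C_0$ everywhere and, by~\eqref{eq:steer},
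$$ \cA s\leq-k(1-\theta-v_d)+\delta\leq-\delta \qquad \text{whenever } w<0. $$
Moreover, $\abs{s'-s}\leq k\epsilon/p+\ell\leq C_1\sqrt{\epsilon}$. Let $\mu:=\min\{1/C_1,\,\delta/(2C_1^2)\}$. From $e^x\leq 1+x+x^2$ for $\abs{x}\leq 1$ we obtain
$$ \cA e^{\mu s}\leq\mu e^{\mu s}\left(\cA s+\frac{\delta}{2}\right). $$
If $w<0$, the right-hand side is at most $-\frac{\mu\delta}{2}e^{\mu s}$. If $w\geq 0$, then $s\leq 0$ and $e^{\mu s}\leq 1$. In either case,
$$ \cA e^{\mu s}\leq-\frac{\mu\delta}{2}e^{\mu s}+\mu(C_0+\delta). $$
Since $s\leq 0$ initially, Gr\"onwall's inequality gives $\int e^{\mu s}\,df\leq 2(C_0+\delta)/\delta$ at all times. By Jensen's inequality, $\int s\,df$ is bounded from above. As $\varphi\leq 1$, it follows that $\int w\,df$ is bounded from below.
\end{proof}

\subsection{Optimality of the threshold}
The condition $p^\ast>M$ cannot be relaxed to any smaller threshold. Below $M$, the variance may be arbitrarily close to its trivial bound $1/4$.

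\begin{proposition}
\label{prop:threshold}
Assume (A3) and $p^\ast<M$, and let $\eta>0$. There is an interaction function satisfying (A1), with $z$ taking two equally likely values, such that
$$ \liminf_{(\epsilon,\,t)\to(0^+,\,+\infty)}\Var_z\bigl(V_\epsilon(t;\,z)\bigr)\geq\frac{1}{4}-\eta $$
for every admissible control with $\abs{u}\leq 1/\kappa$. The control may depend on $t$, $z$, $f$ and on any internal state.
\end{proposition}
\begin{proof}
Take $\varphi$ from Lemma~\ref{lem:flat}. Let $\zeta:[0,\,1]\to[0,\,1]$ be continuous, equal to $1$ on the support of $\varphi'$ and equal to $0$ near $v=1$. Set $I(v,\,v_\ast;\,z_1):=M\zeta(v)$. This function is non-negative and vanishes near $v=1$, so it satisfies (A1), because the noise alone is admissible and $\ell\to 0$.

With $k_0:=M-p^\ast>0$ and $\Phi:=\int\varphi\,df$, formula~\eqref{eq:Taylor} gives, for small $\epsilon$ and any control,
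$$ \dot{\Phi}\geq k_0\int\varphi'\,df-2\delta\geq k_0(1-2\delta-\Phi)-2\delta. $$
Hence $V_\epsilon(t;\,z_1)\geq 1-2\delta-2\delta/k_0-e^{-k_0t}$. The reflected construction defines $I(\cdot,\,\cdot;\,z_2)$ with $V_\epsilon(t;\,z_2)\leq 2\delta+2\delta/k_0+e^{-k_0t}$. It remains to take $\delta$ small.
\end{proof}

\section{Uncertainty damping by controls without memory}
\label{sect:nomemory}
\subsection{Fokker-Planck description and equilibria}
In this section we assume (A3), and $f$ is the law of $v$ alone. By~\eqref{eq:Taylor}, the quasi-invariant limit leads to equations of the form
\begin{equation}
	\frac{d}{dt}\int\varphi\,df=\int(a\varphi''+B\varphi')\,df \qquad \forall\,\varphi\in C^2([0,\,1]),
	\label{eq:FP}
\end{equation}
with a bounded drift $B$. A probability measure $f$ on $[0,\,1]$ is an \textit{equilibrium for the drift} $B=B(v)$ if
\begin{equation}
	\int(ag'+Bg)\,df=0 \qquad \forall\,g\in C^1([0,\,1]).
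	\label{eq:equil}
\end{equation}
Let $X$ solve $X'=a(X)$ with $X(0)=v_d$. By (A3), it is an increasing $C^1$ diffeomorphism from $\R$ onto $(0,\,1)$.

\begin{lemma}
\label{lem:equil}
Let $B$ be a bounded Borel function on $[0,\,1]$. Suppose that, for some $b>0$, we have $B\geq b$ in a neighbourhood of $0$ and $B\leq-b$ in a neighbourhood of $1$. Then $B$ has a unique equilibrium, namely the image under $X$ of the probability density
$$ q(y)\propto\exp\left(\int_0^yB(X(s))\,ds\right), \qquad y\in\R. $$
\end{lemma}
\begin{proof}
The function $q$ decays exponentially, and $(ag'+Bg)(X)\,q=(g(X)q)'$ almost everywhere. Hence the image of $q$ satisfies~\eqref{eq:equil}.

Conversely, let $f$ satisfy~\eqref{eq:equil} and let $\tilde{q}$ be the image under $X^{-1}$ of its restriction to $(0,\,1)$. Test functions with compact support in $(0,\,1)$ give $\tilde{q}'=B(X)\tilde{q}$ in the sense of distributions. Thus $\tilde{q}$ is a function of locally bounded variation, hence locally Lipschitz, hence a multiple of $q$. Subtracting its contribution from~\eqref{eq:equil} leaves $B(0)g(0)f(\{0\})+B(1)g(1)f(\{1\})=0$ for all $g$. Therefore $f$ has no mass at the endpoints.
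\end{proof}

\subsection{Fourth-order damping by the relay feedback}
For $p^\ast>M$, let $V^\pm$ be the means of the equilibria for the drifts $\pm M+p^\ast\sgn(v_d-v)$. We will show that they confine the mean speed for every interaction function. The proof uses two known results on one-dimensional diffusions.
\begin{itemize}
\item \textit{Superposition principle} (\cite[Theorem 2.6]{figalli}, \cite[Theorem 2.5]{trevisan}). Let $a\geq 0$ and $B$ be bounded and Borel. Every weakly continuous curve of probability measures on $\R$ solving $\partial_tf=\partial_v^2(af)-\partial_v(Bf)$ on $[0,\,T]$ is the curve of time marginals of a solution of the associated martingale problem, that is, of a weak solution of $dS=B(t,\,S)\,dt+\sqrt{2a(S)}\,dW$.
\item \textit{Comparison principle} (\cite{YW,IW}). Let $\sigma$ be bounded and $\frac12$-H\"older continuous, and let $b$ be bounded and Lipschitz. Then $dZ=b(Z)\,dt+\sigma(Z)\,dW$ has a unique strong solution. Moreover, suppose that $dS^i=\beta^i\,dt+\sigma(S^i)\,dW$, $i=1,\,2$, with bounded adapted drifts such that $\beta^1\leq b(S^1)$ and $\beta^2\geq b(S^2)$. If $S^1_0\leq S^2_0$, then $S^1\leq S^2$ almost surely.
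\end{itemize}

\begin{theorem}
\label{theo:relay}
Assume (A3) and $p^\ast>M$, and let $u=\sgn(v_d-v)/\kappa$. Then, as $(\epsilon,\,t)\to(0^+,\,+\infty)$ and uniformly in $z$,
$$ V^--o(1)\leq V_\epsilon(t;\,z)\leq V^++o(1). $$
Consequently,
\begin{equation}
	\varsigma_\infty\leq\frac{V^+-V^-}{2}\leq\frac{2M\norm{a}}{(p^\ast)^2-M^2}.
	\label{eq:relay}
\end{equation}
Moreover, $\frac{1}{2}(V^+-V^-)\sim 2Ma(v_d)/(p^\ast)^2$ as $p^\ast\to+\infty$.
\end{theorem}
\begin{proof}
Consider arbitrary sequences $\epsilon_j\to 0^+$ and $t_j\to+\infty$, and arbitrary interaction functions, values of $z$ and initial data depending on $j$. Suppose that the corresponding mean speeds at time $t_j$ converge to some $\bar{V}$. By compactness and reflection, the first claim reduces to $\bar{V}\leq V^+$.

Fix $T>0$ and $h\in(0,\,1-v_d)$. Let $B_h:\R\to\R$ be the continuous function equal to $M+p^\ast$ for $v\leq v_d$, equal to $M-p^\ast$ for $v\geq v_d+h$, and affine in between.

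\textit{Step 1: passage to the limit.} For $t\in[0,\,T]$, let $f_j(t)$ be the $j$-th solution at time $t_j-T+t$. Its drift
$$ B_j(t,\,v):=\int I(v,\,v_\ast;\,z)\,df_j(t)(v_\ast)+p^\ast\sgn(v_d-v) $$
satisfies $-K\leq B_j\leq B_h$. By~\eqref{eq:Taylor}, for each $\varphi\in C^2([0,\,1])$ the functions $t\mapsto\int\varphi\,df_j(t)$ are equi-Lipschitz. Hence, along a subsequence, $f_j(t)$ converges weakly for every $t$ to a weakly continuous curve $f(t)$, and the measures $B_jf_j\,dt$ converge weakly on $[0,\,T]\times[0,\,1]$.

Since $B_h$ is continuous, the limit of the latter lies between $-Kf\,dt$ and $B_hf\,dt$. It therefore equals $Bf\,dt$ for a Borel function $B$ with $-K\leq B\leq B_h$. Using~\eqref{eq:Taylor} again, we see that $f$ solves~\eqref{eq:FP} with this drift, in the sense of distributions in time. Moreover, $\int v\,df(T)=\bar{V}$.

\textit{Step 2: comparison.} Outside $[0,\,1]$, set $a:=0$ and $B:=B_h$. Then $\sqrt{2a}$ is $\frac12$-H\"older continuous. Let $S$ be a process with marginals $f(t)$ given by the superposition principle, and let $Z$ solve
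$$ dZ=B_h(Z)\,dt+\sqrt{2a(Z)}\,dW, \qquad Z_0=1. $$
The law of $Z$ depends only on $a$ and $B_h$. Comparison with the constant processes $0$ and $1$ shows that $Z$ stays in $[0,\,1]$.

For $s\in[0,\,T]$, start a copy of $Z$ at time $T-s$, driven by the same Brownian motion as $S$. The comparison principle gives $\bar{V}=\E S_T\leq\E Z_s$. Averaging in $s$, we get
$$ \bar{V}\leq\frac{1}{T}\int_0^T\E Z_s\,ds. $$
By It\^o's formula and the continuity of $a$ and $B_h$, every weak limit point as $T\to+\infty$ of the time-averaged laws of $Z$ is an equilibrium for $B_h$. By Lemma~\ref{lem:equil} this equilibrium is unique, so $\bar{V}$ does not exceed its mean. Letting $h\to 0^+$ in the formula of Lemma~\ref{lem:equil}, by dominated convergence, we conclude that $\bar{V}\leq V^+$.

\textit{Step 3: computation of the gap.} By Lemma~\ref{lem:equil}, $V^\pm=\E X(y_\pm)$, where $y_\pm$ has density proportional to $e^{\pm My-p^\ast\abs{y}}$. If $E_1$, $E_2$ are independent standard exponential variables, we may take
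$$ y_\pm=\frac{E_1}{p^\ast\mp M}-\frac{E_2}{p^\ast\pm M}, \qquad \text{so that} \qquad y_+-y_-=\frac{2M(E_1+E_2)}{(p^\ast)^2-M^2}. $$
Since $0<X'\leq\norm{a}$, we obtain~\eqref{eq:relay}. As $p^\ast\to+\infty$, we have $y_\pm\to 0$ and $X'(0)=a(v_d)$, so the last claim follows by dominated convergence.
\end{proof}

\begin{remark}
\label{rem:relay}
Step 2 applies to every weakly continuous solution of the limit Fokker-Planck equation. In particular, all its equilibria have mean in $[V^-,\,V^+]$. We stress that~\eqref{eq:relay} improves~\eqref{eq:TZ} at equal amplitude bound, not at equal quadratic cost: the relay feedback uses its full amplitude in almost every assisted interaction.
\end{remark}

\subsection{A lower bound for memoryless feedbacks}
We now consider a general feedback $u=u(v,\,v_1,\,\dots,\,v_m)$, which reads the speed of the vehicle and those of $m\geq 0$ other vehicles sampled independently from $f$. Binary feedbacks correspond to $m=1$. We assume that $u$ is Borel, independent of $z$ and bounded by $1/\kappa$. We also assume that it does not point outwards at the extreme speeds:
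\begin{equation}
	\text{for every } \delta>0, \qquad u\geq-\delta \text{ for } v \text{ near } 0, \qquad u\leq\delta \text{ for } v \text{ near } 1,
	\label{eq:inward}
\end{equation}
uniformly in $v_1,\,\dots,\,v_m$. This covers the relay feedback and every continuous $u$ with $u(0,\,\cdot)\geq 0\geq u(1,\,\cdot)$.

The contribution of the control to the drift is
$$ U[f](v):=p\int u(v,\,\cdot)\,df^{\otimes m}. $$
An equilibrium of the controlled Fokker-Planck model is a probability measure $f$ which satisfies~\eqref{eq:equil} with $B=\int I\,df_\ast+U[f]$. A feedback may suppress the scattering in a useless way, for instance by slowing all the vehicles down towards zero speed. This explains the alternative in the next statement.

\begin{theorem}
\label{theo:lower}
Assume (A3), let $u$ be as above and let $J\subset(0,\,1)$ be a compact interval containing $v_d$. Set $a_J:=\min_Ja$ and $L_J:=L\norm{a}/a_J$. There are an interaction function satisfying (A1), with $z$ taking two equally likely values, and corresponding equilibria $f_\infty(z)$, with means $V_\infty(z)$, such that either $V_\infty(z)\notin J$ for one of the two values or
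$$ \sqrt{\Var_z\bigl(V_\infty(z)\bigr)}\geq\frac{Ma_J}{2(1+\sqrt{m})(p^\ast+M+L_J)^2}. $$
\end{theorem}
\begin{proof}
\textit{Step 1: a reference equilibrium.} Let $I_0=I_0(v)$ be continuous, bounded by $M/2$, equal to $M/2$ near $v=0$ and equal to $-M/2$ near $v=1$. Given a probability density $q$ on $\R$, let $f$ be its image under $X$ and define the probability density
$$ \mathcal{T}q(y)\propto\exp\left(\int_0^y(I_0+U[f])(X(s))\,ds\right). $$
The drift $I_0+U[f]$ is bounded by $K$. By~\eqref{eq:inward}, it is at least $M/4$ near $0$ and at most $-M/4$ near $1$, uniformly in $q$. Hence $\mathcal{T}q\leq Ce^{-M\abs{y}/4}$ and $\abs{(\mathcal{T}q)'}\leq K\mathcal{T}q$, with $C$ independent of $q$. The range of $\mathcal{T}$ is thus relatively compact in $L^1(\R)$.

The map $\mathcal{T}$ is also continuous in $L^1(\R)$, by dominated convergence and because $\norm{U[f]-U[\tilde{f}]}\leq mp^\ast\lVert q-\tilde{q}\rVert_{L^1}$. By Schauder's theorem and Lemma~\ref{lem:equil}, the controlled model with interaction function $I_0$ has an equilibrium $f_0$.

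\textit{Step 2: tilting.} Let $H\in C^1([0,\,1])$ satisfy $H'=a_J/\max\{a,\,a_J\}$. Then
$$ \frac{a_J}{\norm{a}}\leq H'\leq 1, \qquad aH'=\min\{a,\,a_J\}. $$
For $\xi\in\R$, let $f_\xi$ be the probability measure proportional to $e^{\xi H}f_0$. Replacing $g$ with $ge^{\xi H}$ in~\eqref{eq:equil}, we see that $f_\xi$ is an equilibrium for the drift $I_0+U[f_0]+\xi aH'$. In other words, it is an equilibrium of the controlled model with interaction function
$$ I_\xi(v):=I_0(v)+\xi a(v)H'(v)+U[f_0](v)-U[f_\xi](v). $$

Let $V_\xi$ be the mean of $f_\xi$. Set $g_\xi:=H-\int H\,df_\xi$ and $\sigma_\xi^2:=\int g_\xi^2\,df_\xi$. The logarithmic derivative of $f_\xi^{\otimes m}$ with respect to $\xi$ is $\sum_{i=1}^mg_\xi(v_i)$, whose second moment is $m\sigma_\xi^2$. By the Cauchy-Schwarz inequality, $\abs{\partial_\xi U[f_\xi]}\leq p^\ast\sqrt{m}\,\sigma_\xi$. Therefore
$$ \norm{I_\xi-I_0}\leq\abs{N(\xi)}, \qquad N(\xi):=\int_0^\xi\left(a_J+p^\ast\sqrt{m}\,\sigma_s\right)ds. $$
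The function $N$ is an increasing bijection of $\R$. Put $\xi_\pm:=N^{-1}(\pm M/2)$. For $\xi\in[\xi_-,\,\xi_+]$, we have $\abs{I_\xi}\leq M$, with $I_\xi\geq 0$ near $0$ and $I_\xi\leq 0$ near $1$. Since the noise alone is admissible, $I_\xi$ satisfies (A1). We let the two values of $z$ correspond to $I_{\xi_\pm}$ and $f_{\xi_\pm}$.

\textit{Step 3: response of the mean speed.} Since $0\leq H'\leq 1$,
\begin{equation}
	\frac{dV_\xi}{d\xi}=\frac{1}{2}\iint(v-\tilde{v})\bigl(H(v)-H(\tilde{v})\bigr)\,df_\xi(v)\,df_\xi(\tilde{v})\geq\sigma_\xi^2.
	\label{eq:response}
\end{equation}
Suppose that $V_{\xi_-},\,V_{\xi_+}\in J$. By monotonicity, $V_\xi\in J$ for all $\xi\in[\xi_-,\,\xi_+]$. For such $\xi$, taking $g=g_\xi$ in~\eqref{eq:equil} gives
$$ \int\min\{a,\,a_J\}\,df_\xi=-\int(I_\xi+U[f_\xi])g_\xi\,df_\xi\leq K\sigma_\xi. $$
On the other hand, $\min\{a(v),\,a_J\}\geq a_J-L\abs{v-V_\xi}$. Moreover, the lower bound on $H'$ implies that the standard deviation of $v$ under $f_\xi$ is at most $\norm{a}\sigma_\xi/a_J$. Hence the left-hand side is at least $a_J-L_J\sigma_\xi$, and
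$$ \sigma_\xi\geq\underline{\sigma}:=\frac{a_J}{K+L_J}. $$
The function $\sigma\mapsto\sigma^2/(a_J+p^\ast\sqrt{m}\,\sigma)$ is increasing, and $p^\ast\underline{\sigma}\leq a_J$. From~\eqref{eq:response} we conclude that
$$ V_{\xi_+}-V_{\xi_-}\geq\int_{\xi_-}^{\xi_+}\frac{\sigma_\xi^2}{a_J+p^\ast\sqrt{m}\,\sigma_\xi}N'(\xi)\,d\xi
	\geq\frac{M\underline{\sigma}^2}{(1+\sqrt{m})a_J}=\frac{Ma_J}{(1+\sqrt{m})(K+L_J)^2}. $$
The standard deviation in $z$ is half of the left-hand side.
\end{proof}

Consider any family of binary feedbacks as above whose equilibrium mean speeds tend to $v_d$ as $p^\ast\to+\infty$, uniformly over the class (A1). Letting $J$ shrink to $v_d$, we find that its worst-case standard deviation is at least
$$ \left(\frac{1}{4}-o(1)\right)\frac{Ma(v_d)}{(p^\ast)^2}. $$
By Theorem~\ref{theo:relay} and Remark~\ref{rem:relay}, the relay feedback is such a family, and it achieves $(2+o(1))Ma(v_d)/(p^\ast)^2$. The optimal order of the variance is therefore $(p^\ast)^{-4}$. Observing any fixed number of vehicles does not change this order.

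\section{Application to the reference interaction rule}
\label{sect:example}
The interaction function proposed in~\cite{TZ} can be written as
\begin{equation}
	I(v,\,v_\ast;\,z)=P+\beta v_\ast-v, \qquad P:=(1-\rho)^z, \qquad \beta:=P(1-P)\leq\frac{1}{4},
	\label{eq:Iref}
\end{equation}
with $z>0$. If $D_\epsilon$ is given by~\eqref{eq:Deps} and $\epsilon\leq\frac12$, it satisfies (A1) with $M=1$. Let $d(z):=I(v_d,\,v_d;\,z)$. The equilibrium mean speed computed in~\cite{TZ} for the memoryless linear law is
\begin{equation}
	V_\infty(z)=v_d+\frac{d(z)}{1-\beta+p^\ast}.
	\label{eq:VTZ}
\end{equation}
Thus, unless $d(z)$ is deterministic, the variance under that control is of exact order $(p^\ast)^{-2}$.

For~\eqref{eq:Iref} we can refine the threshold of Theorem~\ref{theo:filter}(i). We can also dispense with the convention that $\Theta$ is drawn anew in each interaction. By a \textit{permanent fleet} we mean the variant of~\eqref{eq:Boltz} in which $\Theta$ is a fixed label of each vehicle, equal to $1$ for a fraction $p<1$ of them.

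\begin{proposition}
\label{prop:fleet}
Consider the interaction function~\eqref{eq:Iref} and the linear law with the filter~\eqref{eq:filter}. Let $p_e:=p^\ast$ if $\Theta$ is drawn anew in each interaction, and $p_e:=p/(\kappa+1-p)$ for a permanent fleet. If
$$ -p_e(1-v_d)\leq d(z)\leq p_ev_d \qquad \text{almost surely}, $$
then $\varsigma_\infty=0$.
\end{proposition}
\begin{proof}
The hypothesis means that $r_0:=v_d-d(z)/p_e\in[0,\,1]$. Let $x:=v_d-V$, and let $\bar{r}$ be the mean set point, taken over the equipped vehicles in the case of a permanent fleet. Step 1 of the proof of Theorem~\ref{theo:filter} applies to the law of these vehicles, with rate $1/\epsilon$ in place of $p/\epsilon$. Hence, for fixed $\delta>0$ and small $\epsilon$,
\begin{equation}
	t\geq t_\epsilon \text{ and } x\geq\delta \quad\Longrightarrow\quad p^\ast(r_0-\bar{r})\leq\frac{\delta}{4}.
	\label{eq:rbar}
\end{equation}
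If $\Theta$ is drawn anew, then $\dot{x}=-(1-\beta+p^\ast)x+p^\ast(r_0-\bar{r})$. So $\dot{x}\leq-x/2$ whenever~\eqref{eq:rbar} applies.

For a permanent fleet, let $V_0$ and $V_1$ be the mean speeds of the unequipped and equipped vehicles. Then $V=(1-p)V_0+pV_1$ and
$$ \dot{V}=P+\beta V-V+p^\ast(\bar{r}-V_1), \qquad \dot{V}_0=P+\beta V-V_0. $$
With $y:=P+\beta v_d-V_0$, these equations become
$$ \dot{x}=-(1-\beta)x-\frac{x-(1-p)y}{\kappa}+p^\ast(r_0-\bar{r}), \qquad \dot{y}=\beta x-y. $$
Let $R:=\max\{x,\,y\}\leq 1$, and suppose that $t\geq t_\epsilon$ and $R\geq\delta$. If $R=x$, then $x-(1-p)y\geq 0$, and~\eqref{eq:rbar} gives $\dot{x}\leq-x/2$. If $R=y$, then $\dot{y}\leq-3y/4$. Hence $\dot{R}\leq-R/2$ at almost every such time.

In both models we obtain $x\leq\max\{\delta,\,e^{-(t-t_\epsilon)/2}\}$ for $t\geq t_\epsilon$. The same argument applied to $-x$ and $-y$, now using $r_0\geq 0$, bounds $-x$. Since $\delta$ is arbitrary, $\varsigma_\infty=0$.
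\end{proof}

As an illustration, take the values $\rho=0.4$, $v_d=0.6$, $z\in[1,\,3]$ and $\lambda=0.05$ used in~\cite{TZ}, with $D(v)=\sqrt{v(1-v)}$. Then $P\in[0.216,\,0.6]$ and $-0.283\leq d(z)\leq 0.144$, so Proposition~\ref{prop:fleet} applies for $p_e\geq 0.71$. At $p^\ast=1$, the mean speed~\eqref{eq:VTZ} ranges from about $0.446$ to $0.682$, whereas the filter makes it equal to $0.6$ for every $z$ in the limit~\eqref{eq:varsigma}. For a permanent fleet with $\kappa=0.1$, the same conclusion holds for $p\geq 0.46$. At $p^\ast=10$, the range of~\eqref{eq:VTZ} has length about $3.9\cdot 10^{-2}$, whereas Theorem~\ref{theo:relay} bounds the range under the memoryless relay by $2.6\cdot 10^{-4}$.

\section{Conclusions}
\label{sect:conclusions}
Under assumptions (A1)--(A3), we have determined how much scattering of the fundamental diagram a bounded driver-assist control must leave in the worst case. For $p^\ast<M$, no damping can be guaranteed. For $p^\ast>M$, one real number of memory per vehicle removes the scattering in the quasi-invariant limit, and also at fixed small $\epsilon$ for long-time averages. Without memory, the variance can be reduced to order $(p^\ast)^{-4}$, and this order is optimal for the Fokker-Planck equilibria within the class of feedbacks of Theorem~\ref{theo:lower}.

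Several questions remain. We have not treated the borderline case $p^\ast=M$, nor closed the factor $8$ between the two memoryless bounds. The lower bound is a worst-case statement, so faster memoryless rates may be possible for a given family of interactions such as~\eqref{eq:Iref}. Permanent fleets have been treated only for that family. Finally, the model is space-homogeneous, and it would be interesting to study the effect of on-board memory on hydrodynamic limits such as those of~\cite{TZ19,CPT,DTZ}.

\begin{thebibliography}{99}

\bibitem{AHS}
G.~Albi, M.~Herty, and C.~Segala.
\newblock Robust feedback stabilization of interacting multi-agent systems under uncertainty.
\newblock arXiv:2210.01699, 2022.

\bibitem{BSW}
V.~E. Bene\v{s}, L.~A. Shepp, and H.~S. Witsenhausen.
\newblock Some solvable stochastic control problems.
\newblock {\em Stochastics}, 4:39--83, 1980.

\bibitem{BGK}
C.~Briat, A.~Gupta, and M.~Khammash.
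\newblock Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks.
\newblock {\em Cell Syst.}, 2:15--26, 2016.

\bibitem{CPT}
F.~A. Chiarello, B.~Piccoli, and A.~Tosin.
\newblock Multiscale control of generic second order traffic models by driver-assist vehicles.
\newblock arXiv:2008.07439, 2020.

\bibitem{DTZ}
G.~Dimarco, A.~Tosin, and M.~Zanella.
\newblock Kinetic derivation of Aw-Rascle-Zhang-type traffic models with driver-assist vehicles.
\newblock {\em J. Stat. Phys.}, 186(1), 2022.

\bibitem{figalli}
A.~Figalli.
\newblock Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients.
\newblock {\em J. Funct. Anal.}, 254:109--153, 2008.

\bibitem{FMZ}
J.~Franceschi, A.~Medaglia, and M.~Zanella.
\newblock On the optimal control of kinetic epidemic models with uncertain social features.
\newblock arXiv:2210.09201, 2022.

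\bibitem{FW}
B.~A. Francis and W.~M. Wonham.
\newblock The internal model principle of control theory.
\newblock {\em Automatica}, 12:457--465, 1976.

\bibitem{hajek}
B.~Hajek.
\newblock Hitting-time and occupation-time bounds implied by drift analysis with applications.
\newblock {\em Adv. Appl. Probab.}, 14:502--525, 1982.

\bibitem{IW}
N.~Ikeda and S.~Watanabe.
\newblock A comparison theorem for solutions of stochastic differential equations and its applications.
\newblock {\em Osaka J. Math.}, 14:619--633, 1977.

\bibitem{kubo}
R.~Kubo.
\newblock The fluctuation-dissipation theorem.
\newblock {\em Rep. Prog. Phys.}, 29:255--284, 1966.

\bibitem{Med}
A.~Medaglia, G.~Colelli, L.~Farina, A.~Bacila, P.~Bini, E.~Marchioni, S.~Figini, A.~Pichiecchio, and M.~Zanella.
\newblock Uncertainty quantification and control of kinetic models of tumour growth under clinical uncertainties.
\newblock arXiv:2110.05814, 2021.

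\bibitem{PT}
L.~Pareschi and G.~Toscani.
\newblock {\em Interacting Multiagent Systems: Kinetic Equations and Monte Carlo Methods}.
\newblock Oxford University Press, 2013.

\bibitem{stern}
R.~E. Stern et al.
\newblock Dissipation of stop-and-go waves via control of autonomous vehicles: Field experiments.
\newblock {\em Transportation Res. Part C}, 89:205--221, 2018.

\bibitem{TZ19}
A.~Tosin and M.~Zanella.
\newblock Kinetic-controlled hydrodynamics for traffic models with driver-assist vehicles.
\newblock {\em Multiscale Model. Simul.}, 17(2):716--749, 2019.

\bibitem{TZ}
A.~Tosin and M.~Zanella.
\newblock Uncertainty damping in kinetic traffic models by driver-assist controls.
\newblock {\em Math. Control Relat. Fields}, 2021. doi:10.3934/mcrf.2021018, arXiv:1904.00257.

\bibitem{trevisan}
D.~Trevisan.
\newblock Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients.
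\newblock {\em Electron. J. Probab.}, 21, 2016. arXiv:1507.01357.

\bibitem{utkin}
V.~I. Utkin.
\newblock Variable structure systems with sliding modes.
\newblock {\em IEEE Trans. Automat. Control}, 22:212--222, 1977.

\bibitem{YW}
T.~Yamada and S.~Watanabe.
\newblock On the uniqueness of solutions of stochastic differential equations.
\newblock {\em J. Math. Kyoto Univ.}, 11:155--167, 1971.

\end{thebibliography}

\end{document}
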